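# On the viewing-angle identities in Cryo-EM: An Elementary Proof for the Connection Laplacian on the Projective Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryo-Electron Microscopy (Cryo-EM) observes a molecule through 2D projections taken from unknown directions. Cesa, Behboodi, Cohen and Welling recover the angles between these directions by vector diffusion on the projective plane. Their main theorem expresses the norm and the determinant of a $2\times2$ block, built from the top eigenvectors of a graph, in terms of the viewing angle. It assumes that these eigenvectors converge to those of the connection Laplacian. Under the same assumption, we give a short proof for every frequency $k\ge1$, including the fact that the relevant eigenspace has dimension $2k+1$. The proof uses one commutator and the differential equation $u'=0$ in place of representation theory and Wigner matrices. Separately, we prove that the same space is the top eigenspace of the localized parallel transport operator, with an explicit gap, when its locality parameter satisfies $h\le 3/(2k+3)$.

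## 1 Introduction

To reconstruct a molecule from Cryo-EM images, one must estimate the direction from which each image was taken. Images taken from nearly equal or nearly opposite directions can be aligned by a planar rotation or reflection. Vector Diffusion Maps (VDM) [2] store such alignments in a matrix and read the global geometry from its top eigenvectors.

Cesa et al. [1] apply this idea to $\mathrm O(2)$ alignments at several frequencies, and justify it by their Theorem 3.1. Their proof (Apx. B and D of [1]) has three stages. It first decomposes the space of vector fields by the Peter–Weyl theorem, Frobenius reciprocity and Schur's lemma. It then imports the ordering of the eigenvalues from an analysis of Jacobi polynomials in [5]. Finally, it changes to a complex basis and evaluates four entries of a Wigner matrix.

**Contributions and Outline** We observe that the theorem depends on the eigenvectors only through their *Gram kernel*, and that this kernel can be found without computing a basis or the rest of the spectrum. Sec. 2 describes the symmetries involved and Sec. 3 states the results. The complete proof of the theorem is in Apx. A, and it uses no result from [1] or [5]. Apx. B is a supplement on neighbourhoods of positive radius, which the theorem does not need.

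### 1.1 The mathematical setting

A pose is a matrix $g=(\boldsymbol x,\boldsymbol y,\boldsymbol z)\in\mathrm{SO}(3)$, whose last column is the viewing direction. We write $e$ for the identity, $r_\alpha$ for the rotation by $\alpha$ around the third axis, and $b_\beta$ for the rotation by $\beta$ around the second. Every pose has the form $r_\alpha b_\beta r_\gamma$.

The rotations $r_\alpha$ and $r_y=\mathrm{diag}(-1,1,-1)$ generate a group $H\cong\mathrm O(2)$, and $\mathrm{SO}(3)/H$ is the projective plane $\mathrm P\mathbb R^2$. We identify $\mathbb R^2$ with $\mathbb C$ and denote the imaginary unit by $\imath$. For an integer $k\ge1$, the frequency-$k$ representation of $H$ is

$$\rho_k(r_\alpha)w=e^{\imath k\alpha}w,\qquad \rho_k(r_y)w=-\overline w .$$

Integrals over $\mathrm{SO}(3)$ use the Haar probability measure.

## 2 On the symmetries of vector fields over the Projective Plane

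**Vector fields** A $\rho_k$-vector field on $\mathrm P\mathbb R^2$, or *field* for short, is a smooth function $f:\mathrm{SO}(3)\to\mathbb C$ such that

$$f(gr_\alpha)=e^{-\imath k\alpha}f(g),\tag{1}$$

$$f(gr_y)=-\overline{f(g)} .\tag{2}$$

Let $\mathcal H_k$ be the complex space of smooth functions satisfying Eq. 1, with inner product $\langle f,f'\rangle=\int f\overline{f'}$. The fields form a real subspace of $\mathcal H_k$. The inner product of two fields is real, because the substitution $g\mapsto gr_y$ conjugates it. It is therefore their usual inner product as $\mathbb R^2$-valued functions.

**The connection Laplacian** Let $X,Y,Z$ be the derivatives along the rotations of a frame around its own three axes:

$$X(\boldsymbol x,\boldsymbol y,\boldsymbol z)=(0,\boldsymbol z,-\boldsymbol y),\quad Y(\boldsymbol x,\boldsymbol y,\boldsymbol z)=(-\boldsymbol z,0,\boldsymbol x),\quad Z(\boldsymbol x,\boldsymbol y,\boldsymbol z)=(\boldsymbol y,-\boldsymbol x,0).\tag{3}$$

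They are skew-adjoint, commute with left translations, and satisfy $[X,Y]=Z$ and its cyclic permutations. The flows of $X$ and $Y$ parallel transport the frame along two orthogonal great circles. The connection Laplacian is thus

$$\Delta=-(X^2+Y^2).$$

With this sign, the *top* eigenspace of the diffusion is the *lowest* eigenspace of $\Delta$. We use one standard analytic fact. Like any connection Laplacian on a closed manifold, $\Delta$ has a complete orthonormal system of smooth eigenfunctions in $\mathcal H_k$, with finite multiplicities.

## 3 The Viewing-Angle Identities on the Projective Plane

### 3.1 Vector Diffusion Maps on $\mathrm P\mathbb R^2$

Consider images with poses $g_1,\dots,g_N$, and a graph whose edges carry their relative poses in $H$. Applying $\rho_k$ to these relative poses and normalizing by the degrees gives a $2N\times2N$ matrix $A_k$. Let $\varphi_k(i)\in\mathbb R^{(2k+1)\times2}$ collect the values at node $i$ of its top $2k+1$ eigenvectors. The block studied in [1] is

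$$\widehat{A_k}(i,j)=\frac{2\,\varphi_k(j)^T\varphi_k(i)}{\|\varphi_k(j)\|_F\,\|\varphi_k(i)\|_F}\in\mathbb R^{2\times2}.\tag{4}$$

For its continuous counterpart, take any orthonormal basis $\{f_n\}_n$ of the lowest eigenspace of $\Delta$ on fields. Let $\varphi(g)$ be the matrix with rows $(\operatorname{Re}f_n(g),\operatorname{Im}f_n(g))$. Define $B(g_i,g_j)$ by Eq. 4, with $\varphi(g_i),\varphi(g_j)$ in place of $\varphi_k(i),\varphi_k(j)$.

**The convergence assumption** The theorem in [1] is written with the sign $\approx$, and its proof starts by assuming that the graph eigenvectors have converged. We use this assumption in the following form. Along a sequence of graphs, $cO\varphi_k(i)-\varphi(g_i)\to0$ and $cO\varphi_k(j)-\varphi(g_j)\to0$, where the scale $c>0$ and the orthogonal matrix $O$ may depend on the graph.

**Theorem 3.1** (Cesa et al. [1]). *Let $k\ge1$. The lowest eigenvalue of $\Delta$ on $\rho_k$-vector fields over $\mathrm P\mathbb R^2$ is $k$, and its eigenspace has dimension $2k+1$. For all poses $g_i,g_j$, with $s_{ij}=\langle\boldsymbol z_i,\boldsymbol z_j\rangle$,*

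$$\frac12\|B(g_i,g_j)\|_F^2=\Big(\frac{1+s_{ij}}2\Big)^{2k}+\Big(\frac{1-s_{ij}}2\Big)^{2k},$$

$$\det B(g_i,g_j)=\Big(\frac{1+s_{ij}}2\Big)^{2k}-\Big(\frac{1-s_{ij}}2\Big)^{2k}.$$

*Under the convergence assumption, both identities hold for $\widehat{A_k}(i,j)$ with an error tending to zero.*

Apx. A contains the proof.

### 3.2 Neighbourhoods of positive radius

For $0<h\le1$, the localized parallel transport operator $T_h$ of [1] transports a field to $\boldsymbol z$ from all directions $\boldsymbol z'$ with $\langle\boldsymbol z,\boldsymbol z'\rangle>1-h$. It then integrates against the normalized area of the sphere; see Eq. 9. Put $t_0=1-h/2$.

**Proposition 3.2.** *For $0<h\le1$, the operator $T_h$ acts on the eigenspace of Theorem 3.1 as the scalar $\lambda=\int_{t_0}^1t^k\,dt$. If $h\le 3/(2k+3)$, its norm on the orthogonal complement is at most*

$$\lambda'=\int_{t_0}^1t^k(2t-1)\,dt<\lambda .$$

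*In this range, the identities of Theorem 3.1 therefore hold exactly for the top eigenspace of $T_h$.*

Apx. B contains the proof. This range includes the range $h\le1/(k+1)$ of the spectral gap that [1] imports from [5].

### 3.3 Limitations

As in [1], convergence of the graph eigenvectors is an assumption; see [3] for results of this kind. We do not analyze noise.

For $T_h$, Theorem 3 of [5] gives the exact gap when $h\le1/(k+1)$, which is $k+1$ times our bound $\lambda-\lambda'$. It also states that $\lambda$ remains the largest eigenvalue for every $h$. We do not reprove these two statements, and Theorem 3.1 needs neither.

## 4 Related Works

Hadani and Singer [4] treat frequency $k=1$ on the sphere. They already use the vector $\boldsymbol x-\imath\boldsymbol y$, the identity $|q|=t$ of Eq. 7, and the ladder operators of $\mathrm{SO}(3)$. Fan, Gao and Zhao [5] extend that analysis to all frequencies through Wigner matrices, and Cesa et al. [1] transfer it to $\mathrm P\mathbb R^2$.

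Our ingredients are classical. The operator $D$ below is, up to conventions, the eth operator of Newman and Penrose [6]. The factorization in Eq. 5 is the usual description of the lowest Landau level on a sphere, where $q^k$ is known as a coherent state [7, 8]. Determining a Gram kernel by invariance is the standard route to the addition formula for spherical harmonics [9, Ch. IV]. The monotone quantity in Apx. B is Sonin's [10, §§7.31–7.32]. Our contribution is to assemble these ideas into a direct proof, in which the reflection costs only a second evaluation of one scalar kernel.

## 5 Conclusions and Discussion

As a map of $\mathbb C$, the block $B(g_i,g_j)$ has a linear part and a conjugate-linear part. They are the values of one kernel at the two lifts $\pm\boldsymbol z_i$ of a point of the projective plane, and their moduli are $\big(\frac{1\pm s_{ij}}2\big)^k$. The two identities are the sum and the difference of their squares.

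# APPENDIX

## A Proof of Theorem 3.1

**The lowest eigenspace** Let $D=X+\imath Y$, so that $D^*=-(X-\imath Y)$. On $\mathcal H_k$ we have $Z=-\imath k$, and hence

$$D^*D=\Delta-\imath[X,Y]=\Delta-k.\tag{5}$$

Thus $\Delta\ge k$ on $\mathcal H_k$, and $\Delta f=kf$ holds exactly on

$$E=\{f\in\mathcal H_k: Df=0\}.$$

To find an element of $E$, put

$$\boldsymbol\zeta=\boldsymbol x+\imath\boldsymbol y,\qquad q=\tfrac12(\zeta_1-\imath\zeta_2),\qquad t=\tfrac12(1+z_3).$$

Eq. 3 gives $D\boldsymbol\zeta=0$ and $D\boldsymbol z=\imath\boldsymbol\zeta$. Since the third row of $g$ is a unit vector,

$$Dq=0,\qquad |Dt|^2=\tfrac14(1-z_3^2)=t(1-t).\tag{6}$$

By direct substitution, $q(r_\alpha g)=q(gr_\alpha)=e^{-\imath\alpha}q(g)$ and $q(b_\beta)=\frac12(1+\cos\beta)$. At $g=r_\alpha b_\beta r_\gamma$ we therefore have

$$q=e^{-\imath(\alpha+\gamma)}\,t,\qquad |q|=t.\tag{7}$$

It follows that $q^k\in E$. The height of a uniform point on the sphere is uniformly distributed, so $\|q^k\|^2=\int_0^1t^{2k}dt=1/(2k+1)$.

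**The Gram kernel** Let $f_1,\dots,f_d$ be a complex orthonormal basis of $E$, and set

$$K(g,g')=\sum_{n=1}^d f_n(g)\overline{f_n(g')}.$$

This sum does not depend on the basis, and left translations act unitarily on $E$. Hence $K(g,g')=\kappa(g'^{-1}g)$, where $\kappa=K(\cdot,e)\in E$. Integrating $\kappa(e)=K(g,g)$ over $g$ gives $\kappa(e)=d$.

By Eq. 1, $\kappa(r_\alpha g)=K(g,r_{-\alpha})=e^{-\imath k\alpha}\kappa(g)$. So, where $t>0$, the ratio $\kappa/q^k$ is invariant under $r_\alpha$ on both sides. It is therefore a function $u(t)$, smooth for $0<t<1$. Since $D$ annihilates both $\kappa$ and $q$,

$$0=D(\kappa/q^k)=u'(t)\,Dt .$$

Eq. 6 forces $u'=0$ on $(0,1)$. By continuity and $q(e)=1$, we get $\kappa=d\,q^k$ everywhere. Comparing norms,

$$\frac{d^2}{2k+1}=\|\kappa\|^2=\sum_n|f_n(e)|^2=d .$$

As $d\ge1$, we conclude that

$$d=2k+1,\qquad K(g,g')=(2k+1)\,q(g'^{-1}g)^k.\tag{8}$$

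**The reflection** Define the conjugate-linear involution $Jf(g)=-\overline{f(gr_y)}$. It preserves $\mathcal H_k$ because $r_\alpha r_y=r_yr_{-\alpha}$, and its fixed points there are the fields. It commutes with $\Delta$, since conjugation by $r_y$ sends $X,Y$ to $-X,Y$. Hence every $f\in E$ is a complex combination of two fields in $E$:

$$f=\frac{f+Jf}{2}+\imath\,\frac{f-Jf}{2\imath}.$$

Inner products of fields are real, so any real orthonormal basis $\{f_n\}_n$ of the fields in $E$ is a complex orthonormal basis of $E$. This proves that the lowest eigenvalue on fields is $k$, with multiplicity $2k+1$. It also shows that Eq. 8 applies to the basis defining $\varphi$. In particular, $\|\varphi(g)\|_F^2=K(g,g)=2k+1$.

**The two identities** For $w\in\mathbb C\cong\mathbb R^2$, Eq. 2 gives

$$\varphi(g_j)^T\varphi(g_i)\,w=\sum_nf_n(g_j)\operatorname{Re}\big(\overline{f_n(g_i)}\,w\big)=\tfrac12K(g_j,g_i)\,w-\tfrac12K(g_j,g_ir_y)\,\overline w .$$

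Multiplying by $2/(2k+1)$ and using Eq. 8,

$$B(g_i,g_j)\,w=c_+w+c_-\overline w,\qquad c_+=q(g_i^{-1}g_j)^k,\qquad c_-=-q(r_yg_i^{-1}g_j)^k .$$

The $(3,3)$ entries of $g_i^{-1}g_j$ and $r_yg_i^{-1}g_j$ are $s_{ij}$ and $-s_{ij}$. By Eq. 7, $|c_\pm|=\big(\frac{1\pm s_{ij}}2\big)^k$. The columns of $B$, read as complex numbers, are $c_++c_-$ and $\imath(c_+-c_-)$. Hence

$$\tfrac12\|B\|_F^2=|c_+|^2+|c_-|^2,\qquad \det B=|c_+|^2-|c_-|^2,$$

which are the two identities.

Finally, Eq. 4 is unchanged when $\varphi_k$ is replaced by $cO\varphi_k$. It is also uniformly continuous near the pairs of matrices of norm $\sqrt{2k+1}$. The convergence assumption thus gives $\widehat{A_k}(i,j)-B(g_i,g_j)\to0$. ∎

## B Proof of Proposition 3.2

**The operator** Let $g'=r_\alpha b_\beta r_\gamma$ with $0\le\beta<\pi/2$. Parallel transport carries the frame $g$ to the frame $gr_\alpha b_\beta r_{-\alpha}$ over the viewing direction of $gg'$. The value of $f$ in that frame is $e^{\imath k(\alpha+\gamma)}f(gg')$. By Eq. 7,

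$$T_hf(g)=\int_{t(g')>t_0}\Big(\frac{\overline{q(g')}}{t(g')}\Big)^kf(gg')\,dg' .\tag{9}$$

This formula defines an operator on all of $\mathcal H_k$.

The operator $C=-(X^2+Y^2+Z^2)$ commutes with $X,Y,Z$, hence with right translations, and hence with $T_h$. On $\mathcal H_k$, Eq. 5 gives $C=D^*D+k(k+1)$. So $T_h$ preserves the eigenspaces of $D^*D$, which are orthogonal and complete. It suffices to consider $f\in\mathcal H_k$ with $f\neq0$ and $D^*Df=\mu f$.

**Reduction to one variable** Fix $g$ and define

$$f_g(g')=\frac1{2\pi}\int_0^{2\pi}e^{\imath k\alpha}f(gr_\alpha g')\,d\alpha .$$

This function satisfies the same eigenvalue equation as $f$, and it transforms like $q^k$ under $r_\alpha$ on both sides. Thus $f_g=q^ku(t)$ for $t>0$, with $u(1)=f(g)$. The function $u$ is smooth up to $t=1$, because $u(t(b_\beta))$ is smooth and even in $\beta$. Replacing $g'$ by $r_\alpha g'$ in Eq. 9 and averaging over $\alpha$ gives

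$$T_hf(g)=\int_{t_0}^1t^ku(t)\,dt.\tag{10}$$

If $\mu=0$, then $Df_g=0$, so $u$ is constant as in Apx. A. This proves that $T_hf=\lambda f$ on $E$.

**The other eigenspaces** Let $\mu>0$. Since $[Z,D]=-\imath D$, the nonzero function $Df$ lies in $\mathcal H_{k+1}$, where $C\ge(k+1)(k+2)$. Its $C$-eigenvalue is $\mu+k(k+1)$. Therefore

$$\nu:=\mu-2k-2\ge0 .$$

Write $\overline D=X-\imath Y$. Eq. 3 gives $\overline DDt=1-2t$. Applying $\overline D$ to $q\overline q=t^2$, and using $\overline D\,\overline q=0$, gives $\overline Dq/q=2\overline Dt/t$. With Eq. 6, the equation $\overline DD(q^ku)=-\mu q^ku$ becomes

$$t(1-t)u''+\big(2k+1-(2k+2)t\big)u'+\mu u=0.\tag{11}$$

Set $v=u'/\mu$. Evaluating Eq. 11 at $t=1$ gives $v(1)=u(1)=f(g)$, and differentiating it gives

$$t(1-t)v''+\big(2k+2-(2k+4)t\big)v'+\nu v=0 .$$

Consequently,

$$\frac{d}{dt}\Big(\nu|v|^2+t(1-t)|v'|^2\Big)=\big((4k+6)t-(4k+3)\big)|v'|^2 .$$

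When $h\le3/(2k+3)$, the right side is nonnegative on $[t_0,1]$. On that interval we then have

$$\nu|v|^2+t(1-t)|v'|^2\le\nu|v(1)|^2 .$$

If $\nu>0$, this yields $|v|\le|f(g)|$. If $\nu=0$, it yields $v'=0$, and the same bound holds.

**The gap** Eq. 11 can be written as $t^{2k}u=-\big(t^{2k+1}(1-t)v\big)'$. Integrating Eq. 10 by parts,

$$T_hf(g)=t_0^{k+1}(1-t_0)\,v(t_0)-k\int_{t_0}^1t^k(1-t)\,v(t)\,dt .$$

Therefore

$$|T_hf(g)|\le\Big(t_0^{k+1}(1-t_0)+k\int_{t_0}^1t^k(1-t)\,dt\Big)|f(g)|=\lambda'\,|f(g)| ,$$

where the last equality follows from $-\big(t^{k+1}(1-t)\big)'+kt^k(1-t)=t^k(2t-1)$.

This bounds the norm of $T_h$ by $\lambda'$ on every eigenspace with $\mu>0$, and hence on $E^\perp$. The fields in $E$ span $E$, so every field orthogonal to them lies in $E^\perp$. Finally, $\lambda-\lambda'=2\int_{t_0}^1t^k(1-t)\,dt>0$. ∎
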